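# EXACT MINIMAX ERRORS OF SEMI-PARAMETRIC ESTIMATES UNDER BIASED SAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that each of $N$ independent values from an exponential family $f_\theta$ is recorded with probability $w(y)$, where $w$ is unknown and non-decreasing, and that there are no other data. Sun and Woodroofe (1997) showed that $\theta$ can be estimated consistently. Here the smallest possible worst-case error is found, with its exact constant, as $N\to\infty$ with $\theta$ in a compact set and the overall recording probability $\kappa$ bounded away from zero and one. Regular variation conditions are imposed; they hold for the normal, gamma, exponential, Poisson and geometric families. For the gamma shape with $N$ known, for instance, the error is $\log(1/\kappa)/(2\log\log N)$. For unknown $N$, all attainable error bounds that are continuous in $\kappa$ are characterized. For known $N$, the maximum likelihood estimator has the optimal rate. In the two parameter normal and gamma families it misses the optimal constant by factors of exactly $\sqrt6$ (mean), $3$ (variance and rate) and $2$ (shape).

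*Key words and phrases:* Adaptation, lower bounds, maximum likelihood, monotone selection, regular variation, total variation, unknown population size.

## 1. Introduction

**The Problem.** Let $Y_1,\ldots,Y_N$ be independent real random variables with density

$$f_\theta(y)=\exp\{\theta\cdot T(y)-\psi(\theta)\},\qquad \theta\in\Omega\subseteq\mathbb R^p, \tag{1}$$

relative to a measure $\Lambda$. A value $y$ is recorded with probability $w(y)$, and all that is known about $w$ is that it is non-decreasing. The recorded values are $X_1,\ldots,X_n$, and $N$ may or may not be known. Sun and Woodroofe (1997), referred to as SW below, proved that $\theta$ can be estimated consistently from these data alone. They used maximum likelihood for known $N$ and penalized likelihood for unknown $N$, and gave no rate of convergence. The questions studied here are how accurate any estimator can be, and how close maximum likelihood comes to that limit.

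**Examples.** Let $\kappa$ be the probability that a value is recorded, and let $L=\log(1/\kappa)$. The errors below are asymptotic and refer to the worst $w$ with a given $\kappa\in(0,1)$. For unknown $N$, they are the best bounds proportional to $L$.

1. *One parameter families.* For a Poisson mean $\mu$ with $N$ known, the least relative error is $L\log\log N/(2\log N)$. Ignorance of $N$ doubles the error, here and in every one parameter family that satisfies the conditions of Section 2.

2. *Gamma.* With $N$ known, the least error for the shape is $L/(2\log\log N)$. That of the maximum likelihood estimator is twice as large.

3. *Normal.* With $N$ known and both parameters unknown, the least errors for $\mu$ and $\sigma^2$ are $2L\sigma/\sqrt{2\log N}$ and $2L\sigma^2/\log N$. Ignorance of $N$ multiplies the first by $(1+\sqrt2)/2$ and leaves the second unchanged. Maximum likelihood multiplies them by $\sqrt6$ and $3$, although it uses $N$.

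Parameters that are identified only through a tail are familiar in econometrics; see Chamberlain (1986) and D'Haultfœuille and Maurel (2013). The closest quantitative work concerns the realisable contamination model, in which the number of missing values is observed and $w$ varies arbitrarily between two positive bounds. In that model Ma, Verchand, Berrett, Wang and Samworth (2024) found the rate $(\log N)^{-1/2}$ for a normal mean, and Verchand, Pensia, Haque and Kuditipudi (2026) treated normal covariances. Ma, Verchand, Gao and Samworth (2026) constructed optimal confidence intervals for means, with sharp constants in some cases.

The orders of magnitude in Example 3 agree with that work, as does the principle that a change of parameter can be hidden everywhere except in the far tail. Those papers also give finite sample results, which are not attempted here. The present contributions are the exact constants for monotone selection in a class of multiparameter families, the solution for unknown $N$, and the exact loss of maximum likelihood. The use of a modulus follows Donoho and Liu (1991), and its two argument form is analogous to the between-class modulus of Cai and Low (2004). Intersecting intervals to obtain an adaptive estimator goes back to Lepski (1990).

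In Section 2 the problem is reduced to an extremal problem for the positive and negative variations of a sum of powers. The minimax theorems are proved in Section 3, and the constants are computed in Section 4. Maximum likelihood is studied in Section 5, and some remarks are collected in Section 6. Two lemmas on empirical measures are proved in the Appendix.

## 2. Preliminaries

**The Model.** The natural parameter space $\Omega$ is assumed to be open, and $\Lambda$ to be carried by an interval $J=(y_-,\infty)$, where $y_-\ge-\infty$. It may be discrete. Let $W$ be the set of non-decreasing $w:J\to[0,1]$ that are not identically zero, and let $F_\theta$ be the distribution with density (1). For $(w,\theta)\in W\times\Omega$, write $g=wf_\theta$, $dG=g\,d\Lambda$, and

$$\kappa=G(J),\qquad L=L(w,\theta)=\log(1/\kappa),\qquad f^*=g/\kappa,\qquad F^*=G/\kappa . \tag{2}$$

Under $P_{N,w,\theta}$, $n$ is binomial with parameters $N$ and $\kappa$, and given $n$ the $X_i$ are a sample from $F^*$. Let $Z(I)$ be the number of $X_i$ in $I$. A tilde or a hat on these symbols refers to $(\tilde w,\tilde\theta)$ or $(\hat w,\hat\theta)$.

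A subset of $W\times\Omega$ is called *bounded* if, on it, $\theta$ stays in a compact subset of $\Omega$ and $L$ in a compact subset of $(0,\infty)$.

**Some Conditions.** The following are assumed throughout, for some positive $y_0\in J$.

**(C1)** $T$ is continuously differentiable on $J$. Each $T_j$ and $T_j'$ is positive on $[y_0,\infty)$, $T_j(y)\to\infty$, and $T_j'$ is regularly varying at infinity with index $\rho_j-1$, where $0\le\rho_1<\cdots<\rho_p$.

**(C2)** As $y\to\infty$, $-\log F_\theta(y,\infty)\sim h(\theta)H(y)$ uniformly on compact subsets of $\Omega$. Here $h$ is positive and continuous, and $H$ is continuous, increasing on $[y_0,\infty)$ and regularly varying with index $\beta>0$.

Condition (C1) is a quantitative form of the identifiability condition (22) of SW. The two conditions imply their minimality condition (2). Define

$$t_N(\theta)=\inf\{y\ge y_0: h(\theta)H(y)\ge\log N\},\qquad d_{Nj}(\theta)=T_j[t_N(\theta)]. \tag{3}$$

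Thus $t_N$ is the approximate size of the largest observation.

**Properties.** By Karamata's theorem, $T_j$ is regularly varying with index $\rho_j$, and $yT_j'(y)/T_j(y)\to\rho_j$. (For this and the uniform convergence theorem, see Chapter 1 of Bingham, Goldie and Teugels (1987).) So, if $\theta_N\to\theta\in\Omega$ and $\log N'/\log N\to\gamma>0$, then

$$t_{N'}(\theta_N)\sim\gamma^{1/\beta}t_N(\theta),\qquad d_{N'j}(\theta_N)\sim\gamma^{\rho_j/\beta}d_{Nj}(\theta), \tag{4}$$

and

$$F_{\theta_N}(y,\infty)=N^{-s^\beta+o(1)}\qquad\text{when } y\sim s\,t_N(\theta),\ s>0. \tag{5}$$

Monotonicity of $w$ gives

$$\kappa-F_\theta(y,\infty)\le w(y)\le 1. \tag{6}$$

On bounded sets, therefore, the far tails of $F^*$, $G$ and $F_\theta$ agree up to constant factors, and (5) holds for all three. Also, $F^*(y',\infty)/F^*(y,\infty)\to0$ when $y\to\infty$ and $\liminf y'/y>1$.

For $u\in\mathbb R^p$, let

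$$q_u(s)=\sum_{j=1}^p u_js^{\rho_j}\quad (s>0),\qquad q_u(0)=0.$$

Let $V_u^+(s)$ and $V_u^-(s)$ be the positive and negative variations of $q_u$ on $[0,s]$. If $\rho_1=0$, they include the jump $u_1$ at the origin. The modulus of the problem is

$$\omega_j(a,b)=\max\{|u_j|:\ V_u^+(1)\le a,\ V_u^-(1)\le b\},\qquad a,b>0. \tag{7}$$

It is finite, because $V_u^+(1)+V_u^-(1)$ is a norm on $\mathbb R^p$. It is also symmetric and positively homogeneous.

**Lemma 1.** *Fix $u$, and let $v_j=u_j/T_j(t)$. Then, for every $s>0$,*

$$\int_{y_0}^{st}[v\cdot T'(y)]_\pm\,dy\to V_u^\pm(s)\qquad\text{as } t\to\infty.$$

**Proof.** For $0<\epsilon<s$, $t\,v\cdot T'(tx)\to q_u'(x)$ uniformly in $x\in[\epsilon,s]$. This handles the integral over $[\epsilon t,st]$. The integral of $|v_j|T_j'$ over $[y_0,\epsilon t]$ tends to $|u_j|\epsilon^{\rho_j}$. So on that interval the terms with $\rho_j>0$ are negligible as $\epsilon\to0$, and a term with $\rho_1=0$ contributes $(u_1)_\pm$. ∎

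The next lemma constructs pairs of parameters that are hard to distinguish. The increases of $v\cdot T$ are put into one selection function and the decreases into the other.

**Lemma 2.** *Fix $\theta\in\Omega$, $u\in\mathbb R^p$, $s_1>1$, $a>V_u^+(s_1)$ and $b>V_u^-(s_1)$. Let $\tau=s_1t$ and $\tilde\theta=\theta+v$, with $v$ as in Lemma 1. For large $t$ there are positive $w,\tilde w\in W$, equal to one on $(\tau,\infty)$, with the following properties as $t\to\infty$:*

(i) *$L(w,\theta)=a$ and $L(\tilde w,\tilde\theta)=b$;*

(ii) *$\tilde f^*/f^*$ is constant on $\{y\le\tau\}$, and the constant tends to one;*

(iii) *$\log w(st)\to V_u^+(s)-a$ and $\log\tilde w(st)\to V_u^-(s)-b$ for $0<s\le s_1$, and $w\to e^{-a}$ uniformly on compact subsets of $J$.*

**Proof.** For $y\le\tau$ in $J$, let

$$A^\pm(y)=\int_{y_0}^y[v\cdot T']_\pm,\qquad w=ce^{A^+},\qquad \tilde w=\tilde ce^{A^-}.$$

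Set both functions equal to one beyond $\tau$, and choose $c,\tilde c$ to satisfy (i). The $A^\pm$ are non-decreasing and tend to zero locally uniformly. They are bounded above by Lemma 1. Since $F_{\tilde\theta}\to F_\theta$ in total variation, bounded convergence gives $c\to e^{-a}$ and $\tilde c\to e^{-b}$.

Lemma 1 now gives (iii). In particular $w(\tau)<1$ and $\tilde w(\tau)<1$ for large $t$, so that $w,\tilde w\in W$. Finally, (ii) follows from $A^+-A^-=v\cdot T-v\cdot T(y_0)$. ∎

Conversely, every pair whose tail probabilities agree below $t$ obeys the constraints in (7).

**Lemma 3.** *Let $t\to\infty$ along a sequence. Let $(w,\theta)$ and $(\tilde w,\tilde\theta)$ vary with $t$ in a bounded set, with $L\to a$ and $\tilde L\to b$. Suppose that*

$$\frac{\tilde F^*(\lfloor st\rfloor,\infty)}{F^*(\lfloor st\rfloor,\infty)}\to1\qquad\text{for all } 0<s<1. \tag{8}$$

*Then the vectors $u^t$ with coordinates $T_j(t)(\tilde\theta_j-\theta_j)$ are bounded. If $u$ is a limit point, then $q_u=A-B$ at all but countably many points of $(0,1)$, where $A$ and $B$ are subsequential limits of $\log[w(st)/\kappa]$ and $\log[\tilde w(st)/\tilde\kappa]$. These limits are non-decreasing, with values in $[0,a]$ and $[0,b]$. In particular, $|u_j|\le\omega_j(a,b)$.*

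**Proof.** Let $M=\max(1,\|u^t\|)$. By (6) and Helly's theorem, every subsequence has a further subsequence along which the two logarithms converge to functions $A,B$ of the stated kind, $u^t/M\to u^*$, and $1/M\to\zeta\in[0,1]$. Now $\|\tilde\theta-\theta\|/M\to0$, and $\psi$ is Lipschitz on compact sets. Hence

$$M^{-1}\log(f_{\tilde\theta}/f_\theta)(st)\to q_{u^*}(s)$$

locally uniformly in $s>0$.

Let $s\in(0,1)$ be a continuity point of $A$ and $B$. Let $s<s'<1$ and $I=(\lfloor st\rfloor,\lfloor s't\rfloor]$. By (8) and the remarks after (6), $\log[\tilde F^*(I)/F^*(I)]\to0$. This number lies between the infimum and the supremum over $I$ of

$$\log(\tilde f^*/f^*)=\log(f_{\tilde\theta}/f_\theta)+\log(\tilde w/\tilde\kappa)-\log(w/\kappa).$$

Divide by $M$, let $t\to\infty$, and then let $s'\downarrow s$. This gives $q_{u^*}(s)=\zeta[A(s)-B(s)]$.

If $\zeta=0$, then $\|u^*\|=1$ and $q_{u^*}=0$, contrary to the linear independence of distinct powers. So $u^t$ is bounded, and the representation holds with $u=u^*/\zeta$. Setting $A(0)=B(0)=0$ and using the continuity of $q_u$ on $(0,1]$ shows that $V_u^+(1)\le a$ and $V_u^-(1)\le b$. ∎

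## 3. Minimax Estimators

Fix $j$, and let $e:(0,\infty)\to[0,\infty)$ be continuous. An estimator $\check\theta_j$ is said to *attain* $e$ if

$$\lim_{N\to\infty}\ \sup_{(w,\theta)\in\mathcal B}P_{N,w,\theta}\big\{d_{Nj}(\theta)\,|\check\theta_j-\theta_j|>e(L)+\epsilon\big\}=0 \tag{9}$$

for every $\epsilon>0$ and every bounded set $\mathcal B$.

**The Estimator.** Call $(w,\theta)$ *compatible* with the data if

$$|Z(y,\infty)-nF^*(y,\infty)|\le2\sqrt{nF^*(y,\infty)\log n}+2\log n,\qquad y=1,\ldots,n. \tag{10}$$

When $N$ is known, require also that $|n/N-\kappa|\le N^{-1/3}$. By Bernstein's inequality, a binomial variable with mean $m$ differs from $m$ by more than $\sqrt{2mx}+x$ with probability at most $2e^{-x}$. Thus, given $n$, the true parameter violates (10) with probability at most $2/n$. It is therefore compatible with probability approaching one, uniformly on bounded sets.

Let $K_1\subseteq K_2\subseteq\cdots$ be compact subsets of $\Omega$ whose interiors cover $\Omega$. Let $\mathcal B_k=\{(w,\theta):\theta\in K_k,\ 1/k\le L\le k\}$. Let $S_k$ be the intersection of the intervals

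$$\{z\in\mathbb R:\ d_{nj}(\theta)\,|z-\theta_j|\le e(L)+1/k\} \tag{11}$$

over all compatible $(w,\theta)\in\mathcal B_k$. These sets decrease in $k$. Take the largest $k\le n$ for which $S_k$ is non-empty, and let $\check\theta_j^{\,e}$ be the point of $S_k$ nearest to zero. If there is no such $k$, let $\check\theta_j^{\,e}=0$. This estimator depends only on finitely many integer counts, so it is measurable.

**Known N.** In this case there is a smallest attainable function.

**Theorem 1.** *Suppose that (C1) and (C2) hold and that $N$ is known. Let $e(L)=\frac12\omega_j(1,1)L$. Then $\check\theta_j^{\,e}$ attains $e$. Conversely, let $a>0$ and $0\le c<e(a)$, and let $U\subseteq\Omega$ be open and non-empty. Then every estimator $\check\theta_j$ satisfies*

$$\liminf_{N\to\infty}\ \sup P_{N,w,\theta}\big\{d_{Nj}(\theta)\,|\check\theta_j-\theta_j|>c\big\}\ge\tfrac12,$$

*where the supremum is over $\theta\in U$ and $w\in W$ with $L(w,\theta)=a$ and $w(\infty)=1$.*

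**Proof.** Fix $k$. The first step is to show that $S_k$ is non-empty for all large $n$, whatever the data.

Compact intervals that meet pairwise have a common point. So, if the claim fails, there is a sequence of data sets with $n\to\infty$, each having two compatible parameters $(w,\theta),(\tilde w,\tilde\theta)\in\mathcal B_k$ whose intervals (11) are disjoint. It may be supposed that $\theta\to\theta^o$, $L\to a$ and $\tilde L\to b$.

Let $t=t_n(\theta^o)$, which is $n^{o(1)}$. For $0<s<1$, (5) gives $nF^*(\lfloor st\rfloor,\infty)=n^{1-s^\beta+o(1)}$. By (10), $Z(\lfloor st\rfloor,\infty)$ is asymptotic to this quantity. It is then of larger order than $\log n$, so (10) makes it asymptotic to $n\tilde F^*(\lfloor st\rfloor,\infty)$ as well. Thus (8) holds. By Lemma 3, $\tilde\theta\to\theta^o$. Disjointness, (4) and Lemma 3 now yield

$$e(a)+e(b)+2/k\le\limsup T_j(t)|\tilde\theta_j-\theta_j|\le\omega_j(a,b). \tag{12}$$

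But $|\kappa-\tilde\kappa|\le2N^{-1/3}$, so $a=b$. Then (12) contradicts $2e(a)=\omega_j(a,a)$, and the claim is proved.

It follows that $\check\theta_j^{\,e}\in S_k$ for all large $n$. If the true parameter is in $\mathcal B_k$ and is compatible, then $\check\theta_j^{\,e}$ lies in its interval (11). Moreover, $d_{nj}(\theta)/d_{Nj}(\theta)\to1$ in probability, uniformly on $\mathcal B_k$, by (4). Since $k$ may be taken arbitrarily large, (9) follows.

For the converse, shrink a maximizer in (7) slightly. This gives $u$ and $s_1>1$ with $|u_j|>2c$ and $V_u^\pm(s_1)<a$. Apply Lemma 2 with $\theta\in U$, $b=a$ and $t=t_N(\theta)$. Let $P$ and $\tilde P$ be the two distributions of the data.

By (ii), $F^*$ and $\tilde F^*$ have the same conditional distribution $Q$ on $\{y\le\tau\}$. By (5), $NF^*(\tau,\infty)$ and $N\tilde F^*(\tau,\infty)$ tend to zero. So each of $P$ and $\tilde P$ is within $o(1)$, in total variation, of the law of a sample from $Q$ whose size is Binomial$(N,e^{-a})$. By (4), the events

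$$\{d_{Nj}(\theta)|\check\theta_j-\theta_j|\le c\}\quad\text{and}\quad\{d_{Nj}(\tilde\theta)|\check\theta_j-\tilde\theta_j|\le c\}$$

are disjoint for large $N$. The probabilities of their complements, under $P$ and $\tilde P$ respectively, therefore add to at least $1-o(1)$. ∎

**Unknown N.** Now an estimator may depend only on $n$ and $X_1,\ldots,X_n$. Parameters with different values of $\kappa$ can be confused, so accuracy at one value must be paid for at others.

**Theorem 2.** *Suppose that (C1) and (C2) hold and that $N$ is unknown. A continuous function $e\ge0$ is attained by some estimator if and only if*

$$e(a)+e(b)\ge\omega_j(a,b)\qquad\text{for all } a,b>0, \tag{13}$$

*and then it is attained by $\check\theta_j^{\,e}$. The condition remains necessary if only selection functions with $w(\infty)=1$ are allowed.*

**Proof.** Relation (12) was derived from (10) alone, and it contradicts (13). So sufficiency follows as in Theorem 1.

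If (13) fails, choose $c_1>e(a)$ and $c_2>e(b)$ with $c_1+c_2<\omega_j(a,b)$. Then choose $u$ and $s_1>1$ with $|u_j|>c_1+c_2$, $V_u^+(s_1)<a$ and $V_u^-(s_1)<b$. Apply Lemma 2 with any $\theta\in\Omega$ and $t=t_N(\theta)$, and let

$$\tilde N=\lceil Ne^{b-a}\rceil,\qquad P=P_{N,w,\theta},\qquad \tilde P=P_{\tilde N,\tilde w,\tilde\theta}.$$

As before, $P$ and $\tilde P$ are within $o(1)$ of the laws of samples from a common $Q$. The sample sizes are now Binomial$(N,e^{-a})$ and Binomial$(\tilde N,e^{-b})$. Their means differ by at most one, and the ratio of their variances has a finite positive limit. By the local central limit theorem, $\liminf\int\min(dP,d\tilde P)>0$.

The events $\{d_{Nj}(\theta)|\check\theta_j-\theta_j|\le c_1\}$ and $\{d_{\tilde Nj}(\tilde\theta)|\check\theta_j-\tilde\theta_j|\le c_2\}$ are disjoint for large $N$. So their probabilities under $P$ and $\tilde P$ cannot both tend to one, and (9) fails. ∎

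**Corollary 1.** *For unknown $N$, the least $c$ for which $e(L)=cL$ is attainable is*

$$\sup_{a,b>0}\frac{\omega_j(a,b)}{a+b}=\max\{|u_j|:\ V_u^+(1)+V_u^-(1)\le1\}.$$

The constant for known $N$ is the same maximum with the two variations limited to $1/2$ each.

## 4. Examples

In the normal family, (C2) holds with $H(y)=y^2$ and $h=1/(2\sigma^2)$. In the exponential and gamma families with rate $\lambda$, it holds with $H(y)=y$ and $h=\lambda$. For the geometric probabilities $(1-\pi)\pi^y$, take $H(y)=y$ and $h=|\log\pi|$. For the Poisson family, take $H(y)=y\log y$ and $h=1$.

**Example 1 – *Revisited*.** If $p=1$, then $q_u$ is monotone and $\omega_1(a,b)=\max(a,b)$. The constants for known and unknown $N$ are $1/2$ and $1$. For any fixed $L_0>0$, the function $e(L)=L_0/2+(L-L_0)_+$ also satisfies (13). So the accuracy available with known $N$ can be recovered at one guessed value of $\kappa$.

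**Example 2 – *Revisited*.** Here $T(y)=(\log y,y)$ and $\rho=(0,1)$. Thus $V_u^\pm(1)=(u_1)_\pm+(u_2)_\pm$, and $\omega_1(a,b)=\omega_2(a,b)=\max(a,b)$. Further, $d_{N1}\sim\log\log N$ and $d_{N2}\sim\lambda^{-1}\log N$.

**Example 3 – *Revisited*.** Here $T(y)=(y,y^2)$ and $q_u(s)=u_1s+u_2s^2$. If $q_u$ is monotone on $[0,1]$, then $|u_1|\le2|q_u(1)|$ and $|u_2|\le|q_u(1)|$. Otherwise it turns at some $s_0\in(0,1)$, and its variations before and after $s_0$ are $V_1=|u_2|s_0^2$ and $V_2=|u_2|(1-s_0)^2$. Then

$$|u_2|=(\sqrt{V_1}+\sqrt{V_2})^2,\qquad |u_1|=2|u_2|s_0=2V_1+2\sqrt{V_1V_2}.$$

All positive $V_1,V_2$ occur, with either order of signs. Hence

$$\omega_1(a,b)=2\max(a,b)+2\sqrt{ab},\qquad\omega_2(a,b)=(\sqrt a+\sqrt b)^2.$$

Both equal $4$ at $(1,1)$. Their maxima on $a+b=1$ are $1+\sqrt2$ and $2$.

Table 1 gives the results for the usual parameters. The upper bounds transfer by the delta method, and the lower bounds by using the same pairs from Lemma 2. For the normal mean, the error in $\theta_2$ is negligible because $d_{N1}/d_{N2}\to0$. The last column is proved in Section 5.

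Table 1. Worst-case errors, as multiples of $L$ times the unit

| Parameter | Unit | Known $N$ | Unknown $N$ | MLE, known $N$ |
|---|---|---|---|---|
| Normal $\mu$, $\sigma$ known | $\sigma/\sqrt{2\log N}$ | $1/2$ | $1$ | $\sqrt6/2$ |
| Normal $\mu$, $\sigma$ unknown | $\sigma/\sqrt{2\log N}$ | $2$ | $1+\sqrt2$ | $2\sqrt6$ |
| Normal $\sigma^2$, $\mu$ unknown | $\sigma^2/\log N$ | $2$ | $2$ | $6$ |
| Exponential or gamma rate | $\lambda/\log N$ | $1/2$ | $1$ | $3/2$ |
| Gamma shape | $1/\log\log N$ | $1/2$ | $1$ | $1$ |
| Poisson $\mu$ | $\mu\log\log N/\log N$ | $1/2$ | $1$ | at most $3/2$ |
| Geometric $\pi$ | $\pi\log(1/\pi)/\log N$ | $1/2$ | $1$ | at most $3/2$ |

Notes. The column for unknown $N$ gives the constant in Corollary 1. Both gamma parameters are unknown.

## 5. Maximum Likelihood Estimators

In this section $N$ is known, and the log likelihood is

$$l(w,\theta)=\int\log(wf_\theta)\,dZ+(N-n)\log(1-\kappa).$$

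Let $\bar T=n^{-1}\int T\,dZ$. If $1\le n<N$ and $\bar T\in\nabla\psi(\Omega)$, then $l$ has a maximizer $(\hat w,\hat\theta)$ in which $\hat w$ is a step function that jumps only at observations and vanishes to the left of the smallest one (SW, Sections 3 and 5). Any such maximizer may be used. Let

$$e_j^*(L)=(3/2)^{\rho_j/\beta}\,\omega_j(1,1)\,L.$$

This is $2(3/2)^{\rho_j/\beta}$ times the optimal function in Theorem 1. Below, $C$ and $c$ denote positive constants that do not depend on $N$.

**The Upper Bound.**

**Theorem 3.** *If (C1) and (C2) hold, then $\hat\theta_j$ attains $e_j^*$.*

**Proof.** It suffices to consider a bounded sequence of true parameters $(w,\theta)$ along which $w\to w^o$ pointwise and $\theta\to\theta^o$. Then $\bar T$ converges in probability to the mean of $T$ under the biased distribution for $(w^o,\theta^o)$. This mean belongs to the open set $\nabla\psi(\Omega)$ by Lemma 1 of SW. Comparison with the selection function identically equal to $1/2$ gives

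$$\hat\theta\cdot\bar T-\psi(\hat\theta)\ge\theta\cdot\bar T-\psi(\theta)-(N/n)\log2.$$

By Lemma 2 of SW, $\vartheta\cdot x-\psi(\vartheta)\to-\infty$ as $\vartheta$ leaves the compact subsets of $\Omega$, uniformly for $x$ in a compact subset of $\nabla\psi(\Omega)$. So $\hat\theta$ and $\theta$ lie in a fixed compact polytope $K\subset\Omega$ with probability approaching one.

Two published results are needed next.

- The monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy $O(1/\epsilon)$ for any finite measure (van der Vaart and Wellner (1996), Theorem 2.7.5).
- If a family of densities has Hellinger bracketing entropy $O(1/\epsilon)$, then, with probability at least $1-4\exp(-cN^{1/3})$, every member whose likelihood is at least that of the true member is within Hellinger distance $CN^{-1/3}$ of it (Wong and Shen (1995), Theorem 1).

The outcome for one subject has density $g$ on $J$ and mass $1-\kappa$ at one extra point. Let $\bar f=\sup_{\vartheta\in K}f_\vartheta$. By convexity, $\bar f$ is at most a constant times the sum of the densities at the vertices of $K$. So $(1+\|T\|)^2\bar f$ is integrable, and on $K$

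$$|\sqrt{f_\vartheta}-\sqrt{f_{\vartheta'}}|\le C\|\vartheta-\vartheta'\|(1+\|T\|)\sqrt{\bar f}.$$

Brackets for $\sqrt w$ in $L^2(\bar f\,d\Lambda)$, combined with grids for $\vartheta$ and $\sqrt{1-\kappa}$, therefore give entropy $O(1/\epsilon)$. Hence, with probability approaching one,

$$\hat\theta\in K,\qquad\int(\sqrt{\hat g}-\sqrt g)^2d\Lambda\le CN^{-2/3},\qquad|\hat\kappa-\kappa|+|n/N-\kappa|\le CN^{-1/3}. \tag{14}$$

Let $t=t_{N^{2/3}}(\theta^o)$. For $0<s<1$, $G(\lfloor st\rfloor,\infty)=N^{-2s^\beta/3+o(1)}$, which is of larger order than $N^{-2/3}$. By (14), $|\hat G(I)^{1/2}-G(I)^{1/2}|\le CN^{-1/3}$ for every interval $I$. So (8) holds for $(w,\theta)$ and $(\hat w,\hat\theta)$ along every sequence of outcomes satisfying (14). Lemma 3, with $a=b$, and (4) complete the proof. ∎

**Sharpness.** The bound is exact in the continuous families of Table 1. The reason is that lowering $\theta_1$ makes $\hat w$ steeper in the center of the sample, where it can then fit more of the noise. The gain is about $N^{1/3}$, which outweighs the evidence in the largest $N^{1/3-c}$ observations.

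**Theorem 4.** *Consider the normal family with unknown mean and known or unknown variance, the exponential distributions, or the two parameter gamma family. For every $\theta\in\Omega$, $L>0$ and $0<\epsilon<1$, there are $w_N\in W$ with $L(w_N,\theta)=L$ and $w_N(\infty)=1$ for which*

$$P_{N,w_N,\theta}\big\{d_{Nj}(\theta)\,|\hat\theta_j-\theta_j|\ge(1-\epsilon)e_j^*(L)\ \text{ for all } j\big\}\to1 .$$

**Proof.** Let $L'=(1-\epsilon/3)L$. Take $u=-L'$ if $p=1$, $u=4L'(-1,1)$ in the two parameter normal family, and $u=L'(-1,1)$ in the gamma family. Then $V_u^\pm(s_1)<L$ for some $s_1>1$. Apply Lemma 2 with $a=b=L$ and $t=t_{N^{2/3}}(\theta)$, and let $w_N=w$.

By (5) and Hölder's inequality, $\int_{(\tau,\infty)}y^2dF_\vartheta\le N^{-2s_1^\beta/3+o(1)}$ as $\vartheta\to\theta$. So there is a $c>0$ for which

$$\int_{(\tau,\infty)}y^2\,d(Z+NF_{\hat\theta})\le N^{1/3-c} \tag{15}$$

with probability approaching one. This uses Markov's inequality for $Z$ and Theorem 3 for $\hat\theta$.

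Fix any sequence of outcomes that satisfy (14), (15), and the conclusions of Lemmas 4 and 5 in the Appendix. The rest of the argument is deterministic. By Lemma 3, a subsequence may be taken along which $T_j(t)(\hat\theta_j-\theta_j)\to u_j^*$ for all $j$. By Lemmas 2(iii) and 3,

$$B=V_u^+-q_{u^*}\ \text{ is non-decreasing on }(0,1),\text{ with values in }[0,L]. \tag{16}$$

It is enough to show that $u_1^*\le u_1$. For then $B(1/2)\le L$ gives $u_2^*\ge4(2L'-L)$ in the two parameter normal case, and $B(1-)\le L$ gives $u_2^*\ge2L'-L$ in the gamma case. Every limit point then has $|u_j^*|\ge(1-2\epsilon/3)\omega_j(1,1)L$ for all $j$, and the theorem follows from (4).

Suppose, to the contrary, that $\delta=u^*-u$ has $\delta_1>0$.

*Step 1: the sign of a derivative.* Let $\varphi=\log(f_{\hat\theta}/f_{\tilde\theta})$ and $z_0=\sqrt t$. Then

$$\varphi'(y)=\sum_j[\delta_j+o(1)]\,T_j'(y)/T_j(t).$$

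For large $N$,

$$\varphi'\ge0\ \text{ on } J\cap(-\infty,z_0+1],\qquad\varphi'\ge(\log N)^{-2}\ \text{ on }[1,z_0+1]. \tag{17}$$

Indeed, on $(0,z_0+1]$ the term with $j=1$ dominates and is at least $c/t$, while $t=O(\log N)$. Negative $y$ require attention only in the two parameter normal case. There $B=V_u^--q_\delta$, and $V_u^-$ is constant on $[1/2,1]$. So (16) gives $\delta_1+2\delta_2\le0$. Thus $\delta_2<0$, and $\varphi'(y)>0$ for $y\le0$.

*Step 2: the likelihood equations.* Let

$$N^*=\frac{N-n}{1-\hat\kappa},\qquad\nu=Z-N^*\hat G,\qquad D(y)=\nu(-\infty,y].$$

By (14), $N^*/N=1+O(N^{-1/3})$. If $\chi\le0$ is finite and non-decreasing, then $\hat we^{x\chi}\in W$ for $x\ge0$. Differentiating $l$ at $x=0$ gives

$$\int\chi\,d\nu\le0. \tag{18}$$

In particular, $D\ge0$ and $\nu(J)\ge0$. For $z\ge z_0$, (6) shows that $\hat w(z)>0$. Equality then holds in (18) for $\chi(y)=\log\hat w(y\vee z)$, because small negative $x$ are also admissible.

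Differentiating $l$ in $\theta$ gives $\int[T-\nabla\psi(\hat\theta)]\,d\nu=0$. Hence

$$\int\varphi\,d\nu=\nu(J)\int\varphi\,dF_{\hat\theta}\ge0, \tag{19}$$

since the last integral is a Kullback–Leibler divergence.

Define

$$w^\circ(y)=\frac{N}{N^*}\,\frac{g}{f_{\tilde\theta}}(y\wedge\tau),\qquad r=\varphi+\log\hat w-\log w^\circ\quad\text{on }[z_0,\infty).$$

By Lemma 2, $w^\circ(y)$ is $\tilde w(y\wedge\tau)$ multiplied by a constant tending to one. So it is non-decreasing, and it is less than one for large $N$. Also $e^r=N^*\hat g/(Ng)$ on $[z_0,\tau]$.

Let $z\in[z_0,z_0+1]$. Apply (18) to $\log w^\circ(y\vee z)$, its equality case to $\log\hat w(y\vee z)$, and then use (19). The result is

$$\int r(y\vee z)\,d\nu\ \ge\int\varphi(y\vee z)\,d\nu\ \ge\int[\varphi(z)-\varphi(y\wedge z)]\,d\nu=\int_{y_-}^z\varphi'(y)D(y)\,dy.$$

With $\Phi(z)=\int_1^zD(y)\,dy$, (17) now yields

$$r(z)D(z)+\int_{(z,\infty)}r\,d\nu\ge\frac{\Phi(z)}{\log^2N}. \tag{20}$$

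*Step 3: the center forces a large value in the tail.* On $[1,4]$, the Lebesgue density of $N^*\hat G$ has variation $O(N)$, and that of $G$ is bounded away from zero and infinity. Since $D\ge0$, Lemma 5 gives $\Phi(z_0)\ge N^{1/3}/\log N$.

Next, $D\le N$, so

$$\int_{z_0}^{z_0+1}\frac{D(z)}{\Phi(z)}\,dz=\log\frac{\Phi(z_0+1)}{\Phi(z_0)}\le2\log N.$$

Thus $D\le6\Phi\log N$ on a subset of $[z_0,z_0+1]$ of Lebesgue measure at least $2/3$. On the same interval, the Lebesgue density of $G$ is at least $N^{-o(1)}$, and $\int(e^{r/2}-1)^2dG\le CN^{-2/3}$ by (14). So the subset where $r>N^{-1/4}$ has measure at most $N^{-1/6+o(1)}$.

Hence there is a $z\in[z_0,z_0+1]$ with $r(z)D(z)\le6N^{-1/4}\Phi(z)\log N$. For this $z$ and large $N$, (20) gives

$$\int_{(z,\infty)}r\,d\nu\ge\frac{N^{1/3}}{2\log^3N}. \tag{21}$$

*Step 4: the tail cannot supply this value.* On $[z_0,\infty)$, $\log\hat w$ and $\log w^\circ$ are monotone, and they are uniformly bounded by (6). So $|r(y)|\le Cy^2$ for $y>\tau$. By (15), the part of the integral in (21) beyond $\tau$ is $O(N^{1/3-c})$.

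On $(z,\tau]$, the function $r$ is piecewise monotone. Its absolute value and its variation are bounded by a constant, because the ratios $T_j(\tau)/T_j(t)$ are bounded. On this interval $d\nu=d(Z-NG)-N(e^r-1)\,dG$, and $r(e^r-1)\ge cr^2$. Lemma 4, with $\eta=N^{-1/3}\log^5N$, gives

$$\begin{aligned}\int_{(z,\tau]}r\,d\nu&\le N\int_{(z,\tau]}(\eta|r|-cr^2)\,dG+\frac{C\log N}{\eta}\\&\le CN^{1/3}(\log N)^{10}F_\theta(z_0,\infty)+\frac{CN^{1/3}}{\log^4N}.\end{aligned}$$

In each of the families considered, $F_\theta(z_0,\infty)\le\exp(-c\sqrt{\log N})$. So the left side of (21) is at most $CN^{1/3}/\log^4N$. This contradiction proves that $u_1^*\le u_1$. ∎

The order $N^{1/3}$ in Step 3 is familiar from the distance between an empirical distribution function and its concave majorant; see Kiefer and Wolfowitz (1976). In a different problem, Chen, Roth and Spiess (2025) also found that maximum likelihood selects an end of a range of plausible values whose midpoint is asymptotically minimax.

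## 6. Concluding Remarks

**A Complete Sample.** SW also allow an independent sample of size $m$ from $f_\theta$. For the pairs used in Section 3, the squared Hellinger distance between $F_\theta$ and $F_{\tilde\theta}$ is $O(d_{N1}^{-2})$. So Theorems 1 and 2 are unchanged if $m=o(d_{N1}^2)$. If $m/d_{N1}^2\to\infty$, the complete sample alone estimates $\theta_1$ with error $o_p(1/d_{N1})$. In this worst-case sense, the whole biased sample is worth an order of $\log N$ complete observations for a normal mean, and $(\log\log N)^2$ for a gamma shape.

**Remaining Questions.** The lower bound in Theorem 2 applies to the penalized estimator of SW, with any choice of penalty, but the exact worst-case error of that estimator is not found here. Nor is the exact constant for maximum likelihood in the Poisson and geometric families. The least favorable selection functions depend on $N$, so faster convergence at a fixed $w$ is not excluded. Finally, the estimator of Section 3 serves to show that the bounds are sharp; its computation and its behavior in moderate samples have not been studied.

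## A. Appendix: Two Lemmas on Empirical Measures

Here $G$ is non-atomic and may depend on $N$.

**Lemma 4.** *There is a constant $C$ for which the following holds with probability approaching one. For all $0<\eta\le1$ and all bounded, piecewise monotone functions $r$ that vanish outside a bounded interval,*

$$\Big|\int r\,d(Z-NG)\Big|\le\eta N\int|r|\,dG+\frac{C\,\mathrm{TV}(r)\log N}{\eta},$$

*where $\mathrm{TV}(r)$ is the total variation of $r$ on $\mathbb R$.*

**Proof.** Divide the line into at most $N$ intervals of $G$-measure at most $1/N$. Apply Bernstein's inequality, with $x=3\log N$, to the at most $N^2$ unions $I$ of consecutive intervals. With probability at least $1-2/N$, they all satisfy

$$|Z(I)-NG(I)|\le\sqrt{6NG(I)\log N}+3\log N\le\eta NG(I)+5\eta^{-1}\log N .$$

Any interval lies between two such unions, the inner one possibly empty, whose measures differ by at most $2/N$. So the final bound holds for all intervals, with a larger constant in place of $5$.

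If $r\ge0$, then $\{r>x\}$ is a union of $k(x)$ disjoint intervals for $x>0$, and $\int_0^\infty k(x)\,dx\le\mathrm{TV}(r)$. Sum the bound over these intervals and integrate over $x$. For general $r$, treat $r_+$ and $r_-$ separately. ∎

**Lemma 5.** *Suppose that $G$ has a Lebesgue density that is bounded away from zero and infinity on $[1,4]$, uniformly in $N$. Let $C>0$. Then, with probability approaching one,*

$$\int_1^4|Z(-\infty,y]-M(y)|\,dy\ge\frac{N^{1/3}}{\log N}$$

*for every $M$ that is an indefinite integral of a function with variation at most $CN$ on $[1,4]$.*

**Proof.** Let $\xi=N^{-1/3}/\log N$, and write $\Delta M(y)=M(y+\xi)-2M(y)+M(y-\xi)$. The same second difference of $Z(-\infty,y]$ is

$$S(y)=Z(y,y+\xi]-Z(y-\xi,y].$$

For $2\le y\le3$, this is a sum of $N$ independent variables bounded by one. Its variance $\sigma_y^2$ is of exact order $N\xi$, and its fourth central moment is at most $3\sigma_y^4+4\sigma_y^2$. Hölder's inequality gives

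$$\mathrm E|S(y)|\ge\tfrac12\mathrm E|S(y)-\mathrm ES(y)|\ge c\sqrt{N\xi}.$$

Changing the outcome for one subject changes $\int_2^3|S(y)|\,dy$ by at most $4\xi$. By the Efron–Stein inequality, this integral has variance $O(N\xi^2)=o(N\xi)$. It therefore exceeds $c\sqrt{N\xi}/2$ with probability approaching one.

On the other hand, $|\Delta M(y)|$ is at most $\xi$ times the variation of $M'$ on $[y-\xi,y+\xi]$. So $\int_2^3|\Delta M|\,dy\le2CN\xi^2$. Consequently,

$$4\int_1^4|Z(-\infty,y]-M(y)|\,dy\ge\int_2^3|S-\Delta M|\,dy\ge\frac{cN^{1/3}}{2\sqrt{\log N}}-\frac{2CN^{1/3}}{\log^2N},$$

and the lemma follows. ∎
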